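# Sharp Range Bounds for Spectral GNNs via the Amplification Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral graph neural network with $L$ layers of polynomial order $K$ reads $KL$ hops, and its norm-based stability and generalization bounds are proportional to a product $B$ of layer norms. We determine the largest fraction of $B$ that can act across $r$ hops, over all graphs, widths and weights. For ReLU networks with shared filters or classical bases, this fraction is $\exp(-\Theta(r^2/K^2L))$, so the range is $K\sqrt L$. For arbitrary filter banks it is $\exp(-\Theta(r^4/K^4L^3))$, so the range is $KL^{3/4}$. The exponent $3/4$ is attained by every basis whose amplification profile has a flat interior maximum. It is attained by no basis whose maxima are all nondegenerate, and by no linear network. The full range $KL$ is possible exactly when the extreme slopes of the activation cancel, as they do for the absolute value.

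## 1 Introduction

Spectral graph neural networks (GNNs) alternate polynomial graph filters with pointwise nonlinearities (Defferrard et al., 2016). A designer who needs to reach distant nodes can raise the order $K$ or the depth $L$, and must also choose a polynomial basis. Counting hops suggests that only the product $KL$ matters. The basis appears not to matter at all, since every basis spans the same filters.

Martirosyan et al. (2026) studied how these choices affect generalization and stability. Their bounds on the Gaussian complexity and on the Jacobian are governed by a product of layer norms, in which a basis $\{P_k\}$ enters through its *amplification profile* $\sum_kP_k(x)^2$. They recommend avoiding amplification and favor uniform profiles. This leaves open what a deep nonlinear network can still do once it follows that advice. Can depth replace order? Does the shape of the profile matter beyond the first layer, where their nonlinear bound sees only its maximum?

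We answer both questions by finding how the influence of one set of nodes on another decays with distance. The main tool is a version of the graph distance that is banded in the graph Fourier basis. Our contributions are:

- We prove that monotone activations limit the range to $O(KL^{3/4})$, for every graph, basis, width and choice of weights (Theorem 1).
- We improve this to $O(K\sqrt L)$ for shared filters and for the monomial, Chebyshev, Legendre and Bernstein bases (Theorem 2). The same holds for linear networks in any basis (Theorem 3).
- We give a matching lower bound for shared filters and every Lipschitz activation, which identifies the activations that reach $KL$ (Theorem 4).
- We show that a flat interior maximum of the profile produces range $L^{3/4}$ with ReLU, and that the decay rate in Theorem 1 is sharp (Theorem 5).
- We derive an exponential lower bound on the norms needed for long-range tasks, and a guarantee for transfer to new graphs (Section 6).

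| Activation | Filters | Largest fraction of $B$ at distance $r$ | Range |
|---|---|---|---|
| linear | arbitrary | $\exp(-\Theta(r^2/K^2L))$ | $KL^{1/2}$ |
| ReLU, tanh | shared, or classical bases | $\exp(-\Theta(r^2/K^2L))$ | $KL^{1/2}$ |
| ReLU, tanh | arbitrary | $\exp(-\Theta(r^4/K^4L^3))$ | $KL^{3/4}$ |
| absolute value | shared | $\Theta(1)$ | $KL$ |

*Table 1: The worst case over each class, up to constant factors, for $K\ge3$ and $K\le r\le KL/C$.*

Under a norm constraint, depth is therefore weaker than order. The activation and the top of the amplification profile decide how much weaker.

## 2 Related Work

**Over-squashing and Effective Receptive Fields.** Weak dependence on distant nodes (Alon and Yahav, 2021) is usually quantified by bounding the Jacobian entrywise by powers of a nonnegative matrix (Di Giovanni et al., 2023). Luo et al. (2016) found Gaussian receptive fields in convolutional networks with uniform or random weights. Finder et al. (2025) carried that analysis to uniform graph convolutions and diffusion, and Bianchi (2026) bounds the range of positive diffusion. These arguments use positivity or special weights. Entrywise domination is too costly for signed filters: the Chebyshev polynomial $T_K$ is bounded by one, but its coefficients are exponentially large in $K$.

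**Stability and Norm Constraints.** Arroyo et al. (2025) connect over-squashing with vanishing gradients. Nagar et al. (2026) study propagation in GNNs through observables, a viewpoint close to ours. Unitary and antisymmetric layers are designed to combine stability with long range (Kiani et al., 2024; Hariri et al., 2025). For ordinary networks, Anil et al. (2019) showed that monotone activations restrict what norm-constrained models can express, and Combettes and Pesquet (2020) used the fact that such activations are averaged operators. That fact underlies Lemma 2(a).

**Heat Kernel Bounds and Borrowed Tools.** Theorem 2 is a nonlinear, signed analogue of the bound of Varopoulos (1985) and Carne (1985). Their bound already covers the filter $g(x)=x$ by entrywise domination, and Theorem 3 follows Carne's polynomial approximation method. We also use the exponential weights of Davies (1987), the walk operator of Szegedy (2004), and band-limiting by averaging as in Hastings (2009). Our examples use steering by repeated projections (Aharonov and Vardi, 1980), a cover of the flat-band ladder of Creutz (1999), and a classical identity for subdivided graphs (cf. von Below, 1985). We know of no earlier appearance of the exponent $3/4$ in this setting.

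## 3 Preliminaries

**Notation and Problem Setup.** Graphs are finite and undirected, with $n$ nodes, nonnegative weights $A_{xy}$ and no isolated nodes. Loops are allowed. The normalized adjacency matrix is $\hat A_{xy}=A_{xy}/\sqrt{\deg x\,\deg y}$. It has orthonormal eigenvectors $\mathbf u_i$ with eigenvalues $\cos\xi_i$, where $\xi_i\in[0,\pi]$.

Distances are hop distances, and $K,L,r$ are positive integers. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm or the Euclidean norm of a signal, and $[X,Y]=XY-YX$. Constants $c,C>0$ are absolute unless stated otherwise and may change between lines.

**Definition 1 (Sensitivity).** For a network $H^{(0)}\mapsto H^{(L)}$ and node sets $S,S'$,
$$\operatorname{sens}(S,S')=\sup\frac{\|H^{(L)}_{S'}-\tilde H^{(L)}_{S'}\|_F}{\|H^{(0)}-\tilde H^{(0)}\|_F},$$
where the supremum is over distinct inputs that agree outside $S$.

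This quantity bounds the corresponding block of the Jacobian at every input.

**Definition 2 (Slope Asymmetry).** Let $\sigma$ be Lipschitz and nonconstant. Let $\alpha_-$ and $\alpha_+$ be the infimum and supremum of its difference quotients. Put
$$\alpha=\max\{|\alpha_-|,|\alpha_+|\},\qquad \eta=\min\{1,\ |\alpha_-+\alpha_+|/\alpha\}.$$

Every monotone activation has $\eta=1$. The absolute value has $\eta=0$.

**Bernstein's Inequality.** A trigonometric polynomial $f$ of degree at most $K$ satisfies $\sup\|f^{(j)}\|\le K^j\sup\|f\|$. Applying linear functionals shows that this also holds for vector and matrix coefficients.

## 4 A Filter-Bank Framework for Spectral GNNs

A *bank* of order $K$ is a finite family $F=(F_k)_k$ of real polynomials of degree at most $K$. We study networks of arbitrary widths with layers
$$H^{(l+1)}=\sigma\Big(\sum_kF^{(l)}_k(\hat A)\,H^{(l)}\,W^{(l)}_k\Big),\qquad l=0,\dots,L-1. \tag{1}$$

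**Definition 3 (Profile and Budget).** The profile of $F$ is $M(x)=\sum_kF_k(x)^2$, and $\|F\|_\infty=\max_{[-1,1]}\sqrt M$. Let $W^{(l)}$ be the vertical stack of the matrices $W_k^{(l)}$. The budget of the network is
$$B=\prod_{l=0}^{L-1}\alpha\,\|F^{(l)}\|_\infty\,\|W^{(l)}\|.$$

The budget bounds the Lipschitz constant of the network. By the *range* we mean the scale of distances up to which $\operatorname{sens}/B$ can stay bounded below.

Taking $F$ to be a polynomial basis gives ChebNet-type layers. Taking a single polynomial $g_\theta=\sum_k\theta_kP_k$ gives the *shared-filter* layers of Martirosyan et al. (2026). For their four bases the profile is largest at $1$, which is always an eigenvalue. Hence $\|g_\theta\|_\infty\le|\theta|\,\|V_P\|_{2,\infty}$, where $V_P=(P_k(\cos\xi_i))_{i,k}$, and $B$ is at most their Jacobian bound.

**Definition 4 (Peaks).** A *peak* is a point $x_0$ at which $M$ attains its maximum over $[-1,1]$. It is *flat* if $M'(x_0)=M''(x_0)=0$, and *sharp* otherwise. A bank is *aligned* if all the $|F_k|$ attain their maxima over $[-1,1]$ at a common point.

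Shared filters are aligned, and so are the monomial, Chebyshev and Legendre bases. The cubic basis
$$P=\Big(1-\frac{x^2}2,\ \ x-\frac{x^3}6,\ \ \frac{x^2}{12},\ \ \frac{x^3}{12}\Big),\qquad M(x)=1-\frac{11x^4-5x^6}{144}, \tag{2}$$
has a flat peak at $0$.

**Normalization.** Replacing $\sigma(t)$ by $\sigma(\pm t/\alpha)$ and rescaling the weights, we may assume $\alpha=\alpha_+=1$. The difference between the outputs on two inputs is then $B$ times a *transfer operator*
$$J=D_{L-1}\mathcal W_{L-1}\mathcal F_{L-1}\cdots D_0\mathcal W_0\mathcal F_0 \tag{3}$$
applied to the difference of the inputs. The factors are as follows.

- $\mathcal Fu=(F_k(\hat A)u)_k$, for a bank with $\|F\|_\infty\le1$.
- $\mathcal W$ applies the same contraction to the channels at every node.
- $D$ is a diagonal *mask* of difference quotients of $\sigma$. Its entries lie in $[\eta-1,1]$.

Biases cancel in such differences, so our upper bounds on sensitivity allow them. We write $J_{S'S}$ for the block of $J$ from $S$ to $S'$. An $n\times n$ matrix acts on each channel separately.

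## 5 Main Results: The Range of Spectral GNNs

### 5.1 Distance in the Graph Fourier Domain

Let $\phi$ be the diagonal matrix with entries $\min\{\operatorname{dist}(S,x),r\}$. Davies' method bounds $J_{S'S}$ by conjugating each factor with $e^{\lambda\phi}$. For a signed filter this can increase the norm by order $\lambda K$, which only recovers the range $KL$. The loss comes from entries of $\phi$ between different frequencies. We remove most of these entries.

**Lemma 1 (Band-Limited Distance).** *For every real $N\ge1$ there is a real symmetric matrix $\Phi$ such that:*

*(i) $\|\Phi-\phi\|\le CN$;*

*(ii) $\langle\mathbf u_i,\Phi\mathbf u_j\rangle=0$ whenever $|\xi_i-\xi_j|\ge1/N$;*

*(iii) every bank of order $K\le N$ with $\|F\|_\infty\le1$ satisfies*
$$\Big\|\sum_k\big[F_k(\hat A),[F_k(\hat A),\Phi]\big]\Big\|\le \frac{CK^2}N.$$

The proof is in App. A. The matrix $\Phi$ does not depend on the filters or the weights, so it defines one norm for the whole network. Put
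$$R=e^{\lambda(\Phi-\phi)}e^{\lambda\phi},\qquad \|Y\|_R=\|RYR^{-1}\|.$$
Channel mixing commutes with $R$, so $\|\mathcal W\|_R\le1$.

**Lemma 2 (Growth in One Layer).** *Let $N\ge K$, $0\le\lambda N\le1$, $\eta>0$ and $\|F\|_\infty\le1$.*

*(a) Every mask satisfies $\|D\|_R^2\le1+C\lambda^2N^2/\eta$.*

*(b) Every bank satisfies $\|\mathcal F\|_R^2\le1+C\lambda K^2/N+C\lambda^2N^2$.*

*(c) If $F$ is aligned or is the Bernstein basis, and $N=2K$, then $\|\mathcal F\|_R^2\le1+C\lambda^2N^2$. If all peaks of $F$ are sharp, the same holds with $N$ and $C$ depending only on $F$.*

The proof is in App. B.

### 5.2 Upper Bounds on Every Graph

In this subsection all banks have order $K$, and $\operatorname{dist}(S,S')\ge r$.

**Theorem 1 (Arbitrary Banks).** *Every network of the form (1) satisfies*
$$\operatorname{sens}(S,S')\le2B\exp\Big(-\frac{c\,\eta\,r^4}{K^4L^3}\Big).$$

**Theorem 2 (Shared Filters and Sharp Peaks).** *If each bank is aligned or is the Bernstein basis, then*
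$$\operatorname{sens}(S,S')\le2B\exp\Big(-\frac{c\,\eta\,r^2}{K^2L}\Big).$$
*The same bound holds, with $c$ depending on $P$, if all layers use a basis $P$ whose peaks are all sharp.*

Both proofs are in App. C. Neither bound depends on the widths, the degrees or the size of the graph.

The exponent $3/4$ comes from a conflict in Lemma 2. A narrow frequency band, meaning large $N$, reduces the cost $\lambda K^2/N$ of the bank. It also blurs the distance and raises the cost $\lambda^2N^2$ of the activation. The best compromise costs $(\lambda K)^{4/3}$ per layer. The conflict disappears when there is no nonlinearity.

**Theorem 3 (Linear Networks).** *If $\sigma(t)=t$, then for arbitrary banks*
$$\operatorname{sens}(S,S')\le5B\exp\Big(-\frac{c\,r^2}{K^2L}\Big).$$

The proof is in App. D.

### 5.3 Matching Lower Bounds

**Theorem 4 (Every Activation).** *Let $\sigma(0)=0$, $K\ge3$ and $K\le r\le KL/C$. There are an unweighted graph of maximum degree at most four, sets $S,S'$ at distance at least $r$, and a shared-filter network of order $K$ and depth $L$ with*
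$$\operatorname{sens}(S,S')\ge cB\exp\Big(-\frac{C\,\eta\,r^2}{K^2L}\Big)>0.$$

The proof is in App. F. Theorem 2 is thus sharp in $r$, $K$, $L$ and $\eta$ simultaneously. With Theorem 1, this shows that range proportional to $KL$ is possible if and only if $\eta=0$.

**Theorem 5 (Flat Peaks).** *Let $\sigma(0)=0$ and $\alpha_-=0$, as for ReLU and tanh. Let $P$ be any polynomial basis with a flat peak in $(-1,1)$, and let $1\le r\le L/C_P$. There are a weighted graph with at most four neighbors per node, sets $S,S'$ at distance at least $r$, and a network that uses $P$ in each of its $L$ layers, with*
$$\operatorname{sens}(S,S')\ge c_PB\exp\big(-C_P\,r^4/L^3\big)>0.$$
*Moreover, for $K\ge3$ and $K\le r\le KL/C$, a suitable bank of order $K$ gives*
$$\operatorname{sens}(S,S')\ge cB\exp\Big(-\frac{C\,r^4}{K^4L^3}\Big)>0.$$
*For ReLU, four channels suffice.*

The proof is in App. G. It places two frequencies $x_0\pm\varepsilon$ on the even and odd nodes of a cycle. Each layer separates their channel vectors by an angle of order $\varepsilon^2$, and this moves the signal by about $\varepsilon$ hops. The activation projects the vectors back and loses only $\varepsilon^4$. Flatness ensures that the filter also loses only $\varepsilon^4$. The signal therefore survives $\varepsilon^{-4}$ layers and travels $\varepsilon^{-3}$ hops.

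## 6 Design Implications: Depth, Order and Generalization

Let $\Gamma(r)$ denote the exponential factor in Theorem 1, or the one in Theorem 2 when that theorem applies.

**Corollary 1 (Cost of a Long-Range Task).** *Let the input entries be independent Gaussians of variance one. Suppose the label of node $i$ satisfies $\mathbb Ey_i^2=1$ and has conditional mean zero given the features at distance less than $r$ from $i$. Any fixed network with scalar output $f$ and $\mathbb E(f_i-y_i)^2\le1/4$ has $B\ge1/(4\Gamma(r))$.*

On a long cycle with centered features $x$, the target $y=\sqrt2\,T_r(\hat A)x$ is such a task. One linear layer of order $r$ computes it with $B=\sqrt2$. A shared-filter ReLU network with $KL=O(r)$ needs $B\ge\frac14e^{cL}$. The nonlinear complexity bound of Martirosyan et al. (2026) is at least $B$ times a factor independent of depth, so it is then exponentially large for every network that solves the task. A bounded budget requires $L\gtrsim(r/K)^2$. No choice of banks can lower this requirement below $(r/K)^{4/3}$.

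**Corollary 2 (Transfer to New Graphs).** *Let $\sigma(0)=0$. Suppose two graphs on the same nodes have equal rows of $\hat A$ at all nodes whose distance from $S'$ in the first graph is less than $r+K$. The two outputs on $S'$ differ by at most $4LB\,\Gamma(r)\,\|H^{(0)}\|_F$ in Frobenius norm.*

Both corollaries are proved in App. H. Under Theorem 2 with a monotone activation, a prediction is unaffected, up to error $\varepsilon$, by changes to the graph beyond radius $O\big(K\sqrt{L\log(2+LB\|H^{(0)}\|_F/\varepsilon)}\big)$.

**Which Uniformity Matters.** Martirosyan et al. (2026) single out the Chebyshev profile as the most uniform of the classical ones. Its plateau lies at about half of its maximum, however, and Theorem 2 applies to it. What increases the range is uniformity at the top of the profile, as in (2).

## 7 Limitations

The bounds are relative to $B$, and they say little when $\log B$ is a large multiple of $L$. Unitary and antisymmetric layers can be stable through cancellations that $B$ does not record, so their long range is consistent with our results. We measure filters on $[-1,1]$, not only on the spectrum of one graph. The lower bounds use constructed graphs and weights, and we neither claim that training finds such weights nor report experiments. One case of the classification remains open: if the only flat peaks of a basis are at $\pm1$, we prove only Theorem 1 for it.

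## 8 Conclusions

We determined the worst-case decay of sensitivity with distance in norm-constrained spectral GNNs. The range is linear in the order, while its depth exponent is $1/2$, $3/4$ or $1$ for the classes in Table 1. For ReLU networks, a flat interior peak of the amplification profile raises the exponent from $1/2$ to $3/4$. This effect of the basis cannot be seen in a linear analysis.

# Supplementary Materials

## Appendix Organization and Notation

Apps. A–D prove the upper bounds. App. E gives two reductions used in the lower bounds of Apps. F and G. App. H proves the corollaries. We keep the normalization $\alpha=\alpha_+=1$, and write $f(\xi)=F(\cos\xi)$ for a bank $F$. For vectors and matrices, $O(\cdot)$ refers to the norm.

## A Proof of Lemma 1 (Band-Limited Distance)

**Passing to arcs.** Work in the space spanned by the ordered pairs $(x,y)$ with $A_{xy}>0$. Let $\Sigma$ reverse each pair, and define an isometry $Q$ and an orthogonal matrix $U$ by
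$$Qe_x=\sum_y\sqrt{A_{xy}/\deg x}\;e_{(x,y)},\qquad U=\Sigma(2QQ^\top-I).$$
Since $Q^\top\Sigma Q=\hat A$, we have $UQ=\Sigma Q$ and $U^\top Q=2Q\hat A-\Sigma Q$. Therefore
$$\tfrac12(U+U^\top)\,Q=Q\hat A. \tag{4}$$
Let $\psi$ multiply $e_{(x,y)}$ by $\phi(x)$. Then $\psi Q=Q\phi$, so $\psi$ commutes with $QQ^\top$. Hence
$$X:=U\psi U^{-1}-\psi=\Sigma\psi\Sigma-\psi$$
is diagonal with entries $\phi(y)-\phi(x)$, and $\|X\|\le1$.

**Multipliers.** Take an orthonormal eigenbasis of $U$, with eigenvalues $e^{i\zeta_a}$. Let $t_{ab}\in(-\pi,\pi]$ represent $\zeta_a-\zeta_b$. In this basis $X_{ab}=(e^{it_{ab}}-1)\psi_{ab}$. For a $2\pi$-periodic Lipschitz function $h$ with Fourier coefficients $\hat h_j$, put
$$h\star Y=\big(h(t_{ab})Y_{ab}\big)_{a,b}=\sum_{j\in\mathbb Z}\hat h_j\,U^jYU^{-j}.$$
Cauchy–Schwarz with the weights $1+j^2/N^2$, followed by Parseval's identity, gives
$$\|h\star X\|\le\sum_j|\hat h_j|\le C\sqrt N\,\big(\|h\|_{L^2}+N^{-1}\|h'\|_{L^2}\big). \tag{5}$$

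Let $\chi(t)=\max\{1-N^2t^2,0\}$ on $[-\pi,\pi]$, and define
$$\Psi=\chi\star\psi,\qquad \Phi=Q^\top\Psi Q.$$
The coefficients $\hat\chi_j$ are real, so $\Phi$ is real and symmetric.

**Part (i).** We have $\Psi-\psi=h_0\star X$, where $h_0(t)=(\chi(t)-1)/(e^{it}-1)$ and $h_0(0)=0$. This function satisfies
$$|h_0|\le C\min\{N,|t|^{-1}\},\qquad |h_0'|\le C\min\{N^2,t^{-2}\}.$$
By (5), $\|\Psi-\psi\|\le CN$. Since $Q^\top\psi Q=\phi$, the claim follows.

**Part (ii).** By (4), $Q\mathbf u_i$ is a combination of eigenvectors of $U$ with angles $\pm\xi_i$. On the circle, $\pm\xi_i$ and $\pm\xi_j$ are at least $|\xi_i-\xi_j|$ apart. The function $\chi$ vanishes at distances of $1/N$ or more.

**Part (iii).** For $p\ge2$, let $h_p(t)=t^p\chi(t)/(e^{it}-1)$. It is supported on $|t|\le1/N$, where $|h_p|\le CN^{1-p}$ and $|h_p'|\le CpN^{2-p}$. By (5),
$$\big\|(t_{ab}^p\Psi_{ab})_{a,b}\big\|=\|h_p\star X\|\le CpN^{1-p}.$$
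By (4), the matrix in (iii) is the compression by $Q$ of the matrix with entries $|f(\zeta_a)-f(\zeta_b)|^2\,\Psi_{ab}$. Taylor's formula gives
$$|f(\zeta_a)-f(\zeta_b)|^2=\sum_{j,j'\ge1}\frac{\langle f^{(j)}(\zeta_a),f^{(j')}(\zeta_a)\rangle}{j!\,j'!}\,(-t_{ab})^{j+j'}.$$
Each inner product depends only on $a$. It therefore acts as left multiplication by a diagonal matrix, whose norm is at most $K^{j+j'}$ by Bernstein's inequality. As $K\le N$, the total norm is at most
$$CN\sum_{j,j'\ge1}\frac{(j+j')(K/N)^{j+j'}}{j!\,j'!}\le\frac{CK^2}N.\qquad\square$$

## B Proof of Lemma 2 (Growth in One Layer)

Let $Y$ be a mask or a bank, so $\|Y\|\le1$. It connects only nodes at distance at most $K$, and $\phi$ is integer-valued. Thus $t\mapsto e^{it\phi}Ye^{-it\phi}$ is a trigonometric polynomial of degree at most $K$. By Bernstein's inequality, the $j$-fold commutator of $\phi$ with $Y$ has norm at most $K^j$. Hence
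$$e^{\lambda\phi}Ye^{-\lambda\phi}=Y+\lambda[\phi,Y]+O(\lambda^2K^2).$$
Conjugating by $e^{\lambda(\Phi-\phi)}$ and using Lemma 1(i), we get
$$RYR^{-1}=Y+\lambda[\Phi,Y]+O(\lambda^2N^2),\qquad\|[\Phi,Y]\|\le CN.$$
For a real unit vector $u$, put $\delta=(1-\|Yu\|^2)^{1/2}$ and $\Delta=\langle Yu,[\Phi,Y]u\rangle$. Then
$$\|RYR^{-1}u\|^2\le1-\delta^2+2\lambda\Delta+C\lambda^2N^2. \tag{6}$$

**Part (a).** The matrix $[\Phi,D]$ is antisymmetric, so $\Delta=\langle Du-u,[\Phi,D]u\rangle$. On $[\eta-1,1]$ we have $(1-x)^2\le(2/\eta)(1-x^2)$, which gives $\|Du-u\|\le\delta\sqrt{2/\eta}$. Thus $|\Delta|\le CN\delta/\sqrt\eta$. Maximizing (6) over $\delta$ proves the claim.

**Part (b).** Expanding the commutators gives
$$2\Delta=-\Big\langle u,\sum_k\big[F_k(\hat A),[F_k(\hat A),\Phi]\big]u\Big\rangle.$$
Apply Lemma 1(iii) and (6).

**Part (c).** By scaling, assume $\|F\|_\infty=1$. Suppose first that there are sets $I_j\subset[0,\pi]$ at mutual distance at least $1/N$, unit vectors $e_j$, and a constant $\kappa\ge1$ such that
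$$|f-e_j|^2\le\kappa^2(1-|f|^2)\ \text{ on }I_j,\qquad 1\le\kappa^2(1-|f|^2)\ \text{ outside }\textstyle\bigcup_jI_j. \tag{7}$$
Let $u_j$ be the part of $u$ with frequencies in $I_j$. Expanding in the Fourier basis and using (7),
$$\Big\|u-\sum_ju_j\Big\|\le\kappa\delta,\qquad\Big\|\mathcal Fu-\sum_ju_j\otimes e_j\Big\|\le\kappa\delta.$$
With the scalar polynomials $g_i=\langle e_i,F\rangle$, it follows that
$$\Delta=\sum_{i,j}\big\langle u_i,[\Phi,g_i(\hat A)]u_j\big\rangle+O(N\kappa\delta).$$
The terms with $i\ne j$ vanish by Lemma 1(ii). The terms with $i=j$ vanish by antisymmetry. Now (6) gives $\|\mathcal F\|_R^2\le1+C\kappa^2\lambda^2N^2$. It remains to treat each type of bank.

*One polynomial.* Take $I_\pm=\{\pm f\ge1/2\}$ and $e_\pm=\pm1$. Bernstein's inequality separates these sets by $1/K$, and (7) holds with $\kappa=2$.

*Aligned banks.* Here $\sum_k\|F_k\|_\infty^2=1$. Apply the previous case to each term of $\|\mathcal F\|_R^2\le\sum_k\|F_k(\hat A)\|_R^2$.

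*The Bernstein basis.* The polynomials $P_k=\binom Kk\big(\frac{1+x}2\big)^k\big(\frac{1-x}2\big)^{K-k}$ are nonnegative and sum to one, so $M\le\max_kP_k$. For $0<k<K$ we have $P_{k-1}P_{k+1}\ge P_k^2/4$. Hence $P_{k-1}+P_{k+1}\ge P_k$, and so $P_k\le1/2$.

For $j\in\{0,K\}$, let $I_j$ be the set where $P_j\ge3/4$, and let $e_j$ be the $j$th coordinate vector. The two sets lie in $x\le-1/2$ and $x\ge1/2$. On $I_j$,
$$|f-e_j|^2\le2(1-P_j)^2\le1-P_j\le1-M.$$
Elsewhere $1-M\ge1/4$. So (7) holds with $\kappa=2$.

*Sharp peaks.* There are finitely many peaks $x_j$. Near each of them, $1-M(x)\ge c(x-x_j)^2$ and $|F(x)-F(x_j)|\le C|x-x_j|$, with constants depending on $F$. Take small neighborhoods of the peaks, $e_j=F(x_j)$, and $N$ large. The second inequality in (7) follows by compactness. $\square$

## C Proofs of Theorems 1 and 2

We prove the bounds, with $B=1$, for $\|J_{S'S}\|$ and every operator $J$ of the form (3). They are trivial if $\eta=0$, and $J_{S'S}=0$ if $r>KL$. So assume $\eta>0$ and $r\le KL$.

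Since $\phi=0$ on $S$ and $\phi=r$ on $S'$,
$$\|J_{S'S}\|\le e^{-\lambda r}\|e^{\lambda\phi}Je^{-\lambda\phi}\|\le e^{-\lambda r+2\lambda\|\Phi-\phi\|}\,\|J\|_R.$$
By Lemma 2, for an absolute constant $C_0\ge1$,
$$\|J_{S'S}\|\le\exp\Big(-\lambda r+C_0\lambda N+\frac{C_0L\lambda K^2}N+\frac{C_0L\lambda^2N^2}\eta\Big). \tag{8}$$
Given $N\ge K$, choose
$$\lambda=\frac{\eta r}{4C_0N^2L}.$$
Then $C_0\lambda N\le1/4$, and the last term in (8) equals $\lambda r/4$.

For Theorem 1, take $N=4C_0K^2L/r\ge K$. The third term also equals $\lambda r/4$. So $\|J_{S'S}\|\le2e^{-\lambda r/2}$, and $\lambda r=\eta r^4/(64C_0^3K^4L^3)$.

For Theorem 2, take $N$ from Lemma 2(c). The third term is absent, and in the case of sharp peaks $C_0$ depends on the basis. Again $\|J_{S'S}\|\le2e^{-\lambda r/2}$, now with $\lambda r=\eta r^2/(4C_0N^2L)$. $\square$

## D Proof of Theorem 3

In the Fourier basis, $J$ is block diagonal with blocks $q(\xi_i)$, where $q$ is an even matrix-valued trigonometric polynomial.

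Expand $f(\xi+i\lambda)$ in powers of $\lambda$. By Bernstein's inequality, its real and imaginary parts have norms at most $\cosh K\lambda$ and $\sinh K|\lambda|$. Hence $|f(\xi+i\lambda)|^2\le\cosh2K\lambda\le e^{2K^2\lambda^2}$. Multiplying over the layers and applying Cauchy's estimate gives, for $\lambda>0$,
$$\sup_\xi\|q^{(j)}(\xi)\|\le j!\,\lambda^{-j}e^{K^2\lambda^2L}.$$

Favard's theorem (DeVore and Lorentz, 1993, Ch. 7) provides a trigonometric polynomial of degree less than $r$ that is uniformly within $\frac\pi2r^{-j}\sup\|q^{(j)}\|$ of $q$. The approximant depends linearly on $q$, so the statement holds for matrices. Its even part is a polynomial of degree less than $r$ in $\cos\xi$, and the corresponding polynomial in $\hat A$ has zero block from $S$ to $S'$.

With $j=\lfloor\lambda r/e\rfloor$ we have $j!/(\lambda r)^j\le e^{-j}$, and so
$$\|J_{S'S}\|\le5\exp\big(-\lambda r/e+K^2\lambda^2L\big).$$
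Take $\lambda=r/(2eK^2L)$. $\square$

## E Two Reductions

The first lemma turns a transfer operator into an actual network without biases.

**Lemma 3 (Realizing Masks).** *Let $\sigma(0)=0$, and split the nodes into two types $V_+$ and $V_-$. Let $J$ have the form (3), with mask entries in $\{\alpha_-,1\}$ that depend only on the layer, the channel and the type. Suppose that, in each layer, both indicators $\mathbf 1_{V_\pm}$ lie in the span of the vectors $F_k(\hat A)\mathbf 1_{V_s}$, where $s=\pm$ and $k$ varies. Then for every $\varepsilon>0$ there is a network with these banks such that $B\le1+\varepsilon$ and $\operatorname{sens}(S,S')\ge\|J_{S'S}\|-\varepsilon$.*

*Proof.* The numbers $\alpha_-$ and $1$ are the infimum and supremum of $\sigma'$. After an arbitrarily small change of $J$, each mask entry equals $\sigma'(t)$ at a chosen point of differentiability $t$.

Fix $t_*$ with $\sigma(t_*)\ne0$ and a large integer $m$. Keep the channels and weights of $J$, call these the signal channels, and give them input zero. For $l<L$, add to $H^{(l)}$ exactly $m^{L-l}$ copies of each of the two *carrier* channels $\sigma(t_*)\mathbf 1_{V_\pm}$.

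We choose the weights leaving the carriers layer by layer. By the span condition, they can give the next carriers the pre-activations $t_*\mathbf 1_{V_\pm}$. They can also place every signal pre-activation at its chosen point. Indeed, by induction the signal channels are constant on each type, so the carriers can cancel their contribution and add the required values.

Divide each new weight equally among the $m^{L-l}$ copies. The new block of $W^{(l)}$ has $O(m^{L-l})$ rows, $O(m^{L-l-1})$ columns and entries of size $O(m^{-(L-l)})$, with constants independent of $m$. Its norm is $O(m^{-1/2})$, so $B\le1+\varepsilon$ for large $m$.

No weights lead from signal channels to carriers. The Jacobian from signal inputs to signal outputs at the chosen input is therefore $J$. For ReLU, the $m^{L-l}$ copies can be replaced by one copy of amplitude $m^{L-l}$, so two carriers suffice. $\square$

We may conjugate any mask by a rotation of the channels that is the same at all nodes. Such rotations are absorbed into the neighboring weights, and the final one does not affect $\|J_{S'S}\|$.

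**Lemma 4 (Scaling the Order).** *Let $\sigma(0)=0$. In a graph without loops, replace every edge by a path of $N$ edges of the same weight, and replace every bank $F$ by $F\circ T_N$. Distances between original nodes are multiplied by $N$, the budget is unchanged, and sensitivities between sets of original nodes do not decrease.*

*Proof.* Let $h$ be an eigenfunction of the random walk on the new graph, with eigenvalue $x$. Along a path $v=v_0,\dots,v_N$ that replaces an edge, the Chebyshev recurrence gives
$$h(v_N)=T_N(x)\,h(v)+U_{N-1}(x)\,\big(h(v_1)-xh(v)\big),$$
where $U_{N-1}$ is the Chebyshev polynomial of the second kind. The last term has weighted average zero over the edges at $v$.

Let $E$ be extension by zero and $\hat A'$ the new normalized adjacency matrix. The eigenfunctions span all signals and the original nodes keep their degrees, so $\hat AE^\top=E^\top T_N(\hat A')$. Transposing gives $T_N(\hat A')E=E\hat A$. Since $\sigma$ commutes with $E$, the new network reproduces the old one on inputs extended by zero. Finally, $\|F\circ T_N\|_\infty=\|F\|_\infty$. $\square$

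For $3\le K\le r$, take $N=\lfloor K/3\rfloor$. Then $\lceil r/N\rceil\le6r/K$. So it suffices to prove Theorem 4 and the second part of Theorem 5 for order three and $1\le r\le L/C$.

## F Proof of Theorem 4

**The case $\alpha_->0$.** Here $\eta=1$. Use a long cycle with a single node type, identity masks and the filter $(1+x)/2$. The entry of $J$ at displacement $|t|\le L/2$ is
$$4^{-L}\binom{2L}{L+t}\ge cL^{-1/2}e^{-Ct^2/L}.$$
Let $S,S'$ be intervals of length $\lceil\sqrt L\rceil$ at distance $r$. Testing on their indicators gives $\|J_{S'S}\|\ge ce^{-Cr^2/L}$, and Lemma 3 applies.

**The case $\alpha_-\le0$.** Here $\alpha_-=\eta-1$. The nodes are triples $(j,p,q)$, with $j$ on a long cycle and $p,q\in\{\pm1\}$. Join $(j,p,q)$ to $(j+1,q,q')$ for both values of $q'$. The graph is 4-regular. The type of a node is the sign of $pq$.

Let $u_j$ and $v_j$ be the unit vectors supported on level $j$ with values $p/2$ and $q/2$. Summing over neighbors gives
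$$\hat Av_j=\tfrac12u_{j+1},\qquad\hat Au_{j+1}=\tfrac12v_j.$$
So the filter $g(x)=3x-4x^3$, which has $\|g\|_\infty=1$, exchanges $v_j$ and $u_{j+1}$. Multiplication by $pq$ exchanges $u_j$ and $v_j$. We now imitate this multiplication with masks.

Use two channels, and let $k=\lfloor L/r\rfloor-1$, which is at least $7$ when $C$ is large. Consider a mask that is the identity on $V_+$ and equals $\operatorname{diag}(1,\eta-1)$ on $V_-$, in a channel basis of our choice. On $V_-$ it sends
$$(\cos\beta,\ \sin\beta)\longmapsto\big(\cos\beta,\ -(1-\eta)\sin\beta\big).$$
This turns the vector by an angle of at least $\beta$ and leaves squared length at least $1-2\eta\beta^2$. Choose $\beta\le\pi/k$ so that the turn is exactly $\pi/k$.

Fix a unit channel vector $e$. With suitably rotated bases, $k$ layers with filter $1$ and these masks keep $e$ on $V_+$ and send it to $-\rho e$ on $V_-$, where
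$$1\ge\rho\ge(1-2\eta\pi^2/k^2)^{k/2}\ge e^{-C\eta/k}.$$
On signals with channel vector $e$, these layers multiply by $\frac{1+\rho}2pq+\frac{1-\rho}2$.

A *round* consists of one layer with filter $g$ and identity mask, followed by these $k$ layers. It sends $u_j$ into the span of $u_{j-1}$ and $v_{j-1}$, and it sends
$$v_j\longmapsto\frac{1+\rho}2v_{j+1}+\frac{1-\rho}2u_{j+1}.$$
Run $r$ rounds and fill the remaining layers with identities. The coefficient of $v_r$ in the image of $v_0$ is
$$\Big(\frac{1+\rho}2\Big)^r\ge\rho^r\ge e^{-C\eta r^2/L}.$$
Take $S$ and $S'$ to be levels $0$ and $r$.

Finally, the functions $1$ and $pq$ are eigenvectors of $\hat A$ with eigenvalues $1$ and $0$. The span condition of Lemma 3 therefore holds for any filter that is nonzero at these two points. Replacing $g$ by $(g+\varepsilon)/(1+\varepsilon)$ ensures this and changes $J$ arbitrarily little. $\square$

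## G Proof of Theorem 5

The second statement follows from the first, applied to the basis (2), and Lemma 4. In the proof of the first, constants may depend on $P$.

Let $F=P/\|P\|_\infty$ and let $x_0$ be the flat interior peak. Since it is a maximum, the third derivative of the profile also vanishes there. Hence
$$|F(x_0\pm\varepsilon)|=1-O(\varepsilon^4),\qquad\langle F(x_0),F'(x_0)\rangle=0. \tag{9}$$
Also $\gamma:=|F'(x_0)|^2>0$, because the span of $P$ contains the polynomial $x$.

**Step 1: The graph.** Let $\beta=(1-|x_0|)/2$, let $0<\varepsilon<\beta$ be small, and put $z_j=x_0+(-1)^j\varepsilon$. The nodes are triples $(j,p,q)$, with $j$ on a long even cycle and $p,q\in\{\pm1\}$. Join $(j,p,q)$

- to $(j\pm1,p,q)$ with weight $\beta/2$,
- to $(j,-p,q)$ with weight $(1-\beta-z_j)/2$,
- to $(j,p,-q)$ with weight $(1-\beta+z_j)/2$.

All weights are positive and all weighted degrees equal one. Signals of the form $p\,u(j)$ form an invariant subspace, on which
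$$(\hat Au)(j)=z_ju(j)+\tfrac\beta2\big(u(j-1)+u(j+1)\big).$$
The type of a node is $(-1)^j$. The span condition of Lemma 3 holds because the span of $P$ contains the constants. All operators below have finite range, so we may compute with $j\in\mathbb Z$ and take the cycle long enough at the end.

**Step 2: The layers.** Use two channels, and fix unit vectors $b_\pm\in\mathbb R^2$ with $\langle b_+,b_-\rangle=1/2$. For $s=\pm$, put
$$n_s=\frac{F(x_0+s\varepsilon)}{|F(x_0+s\varepsilon)|}=F(x_0)+s\varepsilon F'(x_0)+O(\varepsilon^2).$$
Then $\langle n_+,n_-\rangle=1-O(\varepsilon^2)$. So there are unit vectors $b_s'=b_s+O(\varepsilon^2)$ with $\langle b_+',b_-'\rangle=\frac12\langle n_+,n_-\rangle$.

The linear map $b_s'\mapsto n_s\otimes b_s$ is an isometry. Let $\mathcal W$ be its transpose. It is a contraction, and
$$\mathcal W(n_s\otimes b_s)=b_s',\qquad\langle b_s',\mathcal W(w\otimes b)\rangle=\langle n_s,w\rangle\langle b_s,b\rangle\quad\text{for all }w,b. \tag{10}$$

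Let $\Pi_s$ project the channels onto $b_s$ at nodes of type $s$, and act as the identity elsewhere. Up to a channel rotation, it is a mask with entries $0$ and $1$. Put
$$Y=\mathcal W\mathcal F,\qquad G=\Pi_-Y\,\Pi_+Y,\qquad\Pi=\Pi_-\Pi_+.$$
Let $J=G^{L/2}$ for even $L$, and $J=YG^{(L-1)/2}$ for odd $L$.

**Step 3: A growing exponential mode.** For $\lambda>0$, let
$$u_+(j)=e^{-\lambda j}\cos(\pi j/2),\qquad u_-(j)=e^{-\lambda j}\sin(\pi j/2),\qquad t=\beta\sinh\lambda.$$
The function $u_s$ is supported on nodes of type $s$, and
$$\hat Au_s=(x_0+s\varepsilon)\,u_s+s\,t\,u_{-s}.$$
Thus $Y$ and $\Pi_\pm$ preserve the four-dimensional space $\operatorname{span}(u_+,u_-)\otimes\mathbb R^2$. In this step we regard them as $4\times4$ matrices, treating $u_\pm$ as orthonormal.

Assume $t\le\varepsilon^2$. The term linear in $t$ of a polynomial in $\hat A$ is given by its divided difference at $x_0\pm\varepsilon$. Therefore
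$$\mathcal Fu_s=u_s\otimes F(x_0+s\varepsilon)+s\,t\,u_{-s}\otimes F'(x_0)+O(\varepsilon^4).$$
Testing against $b'_\pm$ in (10) gives $\mathcal W(F(x_0+s\varepsilon)\otimes b)=b+O(\varepsilon^2)$ for every unit vector $b$. Hence $Y=I+O(\varepsilon^2)$.

The range of $\Pi$ has the orthonormal basis $u_s\otimes b_s$. By (9) and (10), the diagonal entries of $\Pi Y\Pi$ are
$$|F(x_0+s\varepsilon)|\,\langle b_s,b_s'\rangle+O(\varepsilon^4)=1+O(\varepsilon^4).$$
Here we used that $b_s$ and $b_s'$ are unit vectors at distance $O(\varepsilon^2)$. The off-diagonal entries are
$$s\,t\,\big\langle b_{-s},\mathcal W(F'(x_0)\otimes b_s)\big\rangle+O(\varepsilon^4)=\tfrac{st}2\langle n_{-s},F'(x_0)\rangle+O(\varepsilon^4)=-\tfrac12\gamma\varepsilon t+O(\varepsilon^4).$$
Put $\omega=\gamma\varepsilon t$. Expanding $G$ in powers of $Y-I$ gives $G=\Pi+O(\varepsilon^2)$ and, on the range of $\Pi$,
$$\Pi G\Pi=\begin{pmatrix}1&-\omega\\-\omega&1\end{pmatrix}+O(\varepsilon^4).$$

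For $\mu\ge1$ and small $\varepsilon$, the block of $G-\mu I$ on the kernel of $\Pi$ is invertible. Its Schur complement is
$$\begin{pmatrix}1-\mu&-\omega\\-\omega&1-\mu\end{pmatrix}+O(\varepsilon^4).$$
Set $\lambda=C_1\varepsilon^3$, so that $\omega\ge\gamma\beta C_1\varepsilon^4$. Fix $C_1$ so large that the error has norm at most $\omega/10$. The assumption $t\le\varepsilon^2$ then holds for all $\varepsilon$ below some $\varepsilon_0>0$.

The determinant of the Schur complement is negative at $\mu=1+\omega/2$ and positive at $\mu=1+2\omega$. Hence $G$ has a real eigenvalue $\mu\ge1+\omega/2$. Let $h$ be a corresponding eigenvector. As a function on $\mathbb Z$, it satisfies $h(j+2)=-e^{-2\lambda}h(j)$.

**Step 4: From growth to distance.** Put $y=L\varepsilon^4$ and $\ell=2\lceil1/\lambda\rceil$, so that $2\le\lambda\ell\le4$. For $i\in\mathbb Z$, let
$$I_i=[-i\ell,\ -i\ell+\ell),\qquad\tau_i=\|J_{I_0I_i}\|\le1.$$
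The Euclidean norms of $h$ on these intervals satisfy $\|h\|_{I_i}=e^{\lambda\ell i}\|h\|_{I_0}$. Since $Gh=\mu h$ and $Y=I+O(\varepsilon^2)$, for small $\varepsilon_0$ and $L\ge2$ we have
$$\|Jh\|_{I_0}\ge\tfrac14\mu^{\lfloor L/2\rfloor}\|h\|_{I_0}\ge\tfrac14e^{c_2y}\|h\|_{I_0}.$$
The triangle inequality now gives
$$\tfrac14e^{c_2y}\le\sum_ie^{\lambda\ell i}\,\tau_i. \tag{11}$$

Let $i_0=\lfloor c_2y/8\rfloor$. The terms with $i\le i_0$ sum to at most $2e^{c_2y/2}$.

The intervals $I_0$ and $I_i$ are at distance at least $(i-1)\ell$, and $\ell^4/L^3\ge c/y^3$. By App. C, $\tau_i\le2\exp(-c_3i^4/y^3)$ for $i\ge2$. So for $y\ge1$ and a large constant $C_4$, the terms with $i\ge C_4y$ sum to at most $2$.

If $y$ is at least a large constant $y_0$, the remaining terms of (11) sum to at least one. Some $i$ with $i_0<i<C_4y$ therefore satisfies
$$\tau_i\ge e^{-5C_4y},\qquad\operatorname{dist}(I_0,I_i)\ge i_0\ell\ge c_5\,\varepsilon L.$$

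Finally, choose
$$\varepsilon=\max\big\{r/(c_5L),\ (y_0/L)^{1/4}\big\}.$$
If $1\le r\le L/C_P$ with $C_P$ large, then $\varepsilon\le\varepsilon_0$. The distance is at least $r$, and $y_0\le y\le y_0+r^4/(c_5^4L^3)$. Thus $\tau_i\ge c_P\exp(-C_Pr^4/L^3)$. Apply Lemma 3 with $S$ and $S'$ the sets of nodes whose levels lie in $I_i$ and $I_0$. For ReLU, the network has two signal channels and two carriers. $\square$

## H Proofs of Corollaries 1 and 2

**Corollary 1.** Let $S$ be the set of nodes at distance at least $r$ from $i$, and let $\bar f_i$ be the conditional mean of $f_i$ given the features outside $S$. The Gaussian Poincaré inequality bounds the variance of a Lipschitz function by its squared Lipschitz constant. Applied conditionally, it gives
$$\|f_i-\bar f_i\|_{L^2}\le\operatorname{sens}(S,\{i\})\le2B\,\Gamma(r).$$
Subtracting the conditional mean is an orthogonal projection in $L^2$ that fixes $y_i$. Hence
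$$\tfrac12\ge\|f_i-y_i\|_{L^2}\ge\|(f_i-\bar f_i)-y_i\|_{L^2}\ge1-2B\,\Gamma(r).\qquad\square$$

**Corollary 2.** For $l=0,\dots,L$, run the first $l$ layers on the second graph and the remaining layers on the first. Two consecutive runs differ in one layer. The rows of $F_k(\hat A)$ agree for the two graphs at nodes whose distance from $S'$ is less than $r$. So the two outputs of that layer differ only at distance $r$ or more from $S'$.

Since $\sigma(0)=0$, this difference has norm at most $2\|H^{(0)}\|_F$ times the budget of the layers applied so far. The remaining network has depth less than $L$. Its sensitivity across distance $r$ is therefore at most $2\Gamma(r)$ times its own budget. Summing the $L$ differences gives the claim. $\square$
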